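# How Much of the Quintile Portfolio Survives Risk Control?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou and Palomar proved that the $1/N$ and quintile portfolios maximize the worst-case return over an $\ell_1$-norm ball of mean vectors. They left open whether the equal weights persist when a risk term is added. We answer this question by bounding the number of fractional assets, which are held but not at the common weight. We assume that the estimated mean is random with bounded Fisher information, that the $N$ assets have bounded variances, and that the number of exposure constraints is fixed. For a fixed risk term with bounded second partial derivatives, such as the variance, the expected number of fractional assets is $O(1)$, provided the solution is spread over order $N$ assets. For a fixed convex risk term that is Lipschitz in the volatility norm, such as the Conditional Value-at-Risk, it is $O(N^{1/2})$. Under Gaussian estimation errors, the number is $O(N^{2/3})$ with high probability, simultaneously for all risk terms with a given Lipschitz constant. All three orders are attained. The bounds cover long-only, long-short, market-neutral, and inverse-volatility designs.**

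***Index Terms*—Quintile portfolio, robust portfolio design, risk control, market neutrality, Stein's identity.**

## I. Introduction

Markowitz's theory [1] selects a portfolio by trading expected return against risk. In practice, rules that hold a set of assets in equal amounts are hard to beat [2]. The $1/N$ portfolio holds every asset in this way, and the quintile portfolio holds the best-ranked fifth.

Robust optimization offers an explanation. Pflug, Pichler, and Wozabal [3] obtained the $1/N$ portfolio under high model ambiguity. Zhou and Palomar [4] let the mean vector range over an $\ell_1$-norm ball of radius $\epsilon$ around an estimate $\hat{\boldsymbol\mu}$. With a risk term $g$, their model reads

$$\underset{\mathbf w\in\mathcal W}{\text{maximize}}\quad \hat{\boldsymbol\mu}^T\mathbf w-\epsilon\|\mathbf w\|_\infty-g(\mathbf w). \tag{1}$$

Their main result concerns $g=0$. With probability one, the long-only solution gives equal weights to the top-ranked assets [4, Lemma 2], and there are dollar-neutral, sector-neutral, and inverse-volatility analogues. They showed by example that market neutrality spoils the equal weights [4, Sec. V-B]. They expected a risk term to destroy the structure as well, and left that case open [4, Sec. V-D].

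The closest later work known to us is by Markov and Markov [5], who study (1) with a variance term through its optimality conditions and numerically. Noguer i Alonso [6] characterizes when heuristic rules are exactly mean-variance optimal. In signal processing, $\ell_\infty$-norm minimization is known to produce entries of equal magnitude, with exceptions limited by the number of linear measurements [7], [8]. Such a rank count says nothing when the covariance matrix has full rank. We know of no earlier bound on the number of unequal weights in (1) for a general risk term.

In this paper, we prove such bounds under a quantitative version of the premise in [4] that $\hat{\boldsymbol\mu}$ is noisy. The central result is an inequality (Theorem 6) that allows any difference of convex functions as the risk term. Its case $g=0$ gives the equal weights of [4]. Table I lists the orders that we obtain.

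**TABLE I.** Expected number of fractional assets. The noise level, the variance bound, the regularity constant of $g$, and the number $K$ of exposure constraints are fixed.

| Risk term | Further assumption | Bound | Attained by |
|---|---|---|---|
| Bounded second partial derivatives | $\mathbb E\lVert\mathbf w^\star\rVert_2^2=O(1/N)$ | $K+O(1)$ | variance |
| Convex and Lipschitz | none | $K+O(N^{1/2})$ | volatility, CVaR |
| Lipschitz | Gaussian errors | $O(N^{2/3})$ | a nonconvex penalty |

Several ideas are borrowed. Treating the input as noisy is the viewpoint of smoothed analysis [9]. In that spirit, [10] bounds the probability that a regularizer leaves the solution of a linear program unchanged. Computing the expected dimension of a face through Stein's identity [11] is established for convex estimators [12], [13]. In particular, the number of interpolated points in kernel quantile regression is a divergence [14], and Theorem 6 is a relative of these identities. Here the feasible set and the risk term may be nonconvex, so the solution may jump as $\hat{\boldsymbol\mu}$ varies. We therefore work with the second derivative of the optimal value.

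Section II sets up the problem. Section III proves the main inequality and treats convex risk, and Section IV treats smooth and general Lipschitz risk. Section V gives variations, Section VI proves sharpness, and Section VII concludes.

## II. Robust Portfolios and Their Fractional Assets

### A. Problem Formulation

Let $\epsilon>0$, and let $\mathbf c>\mathbf 0$ be normalized so that $\min_ic_i=1$. Over the uncertainty set $\{\hat{\boldsymbol\mu}+\mathbf e:\sum_i|e_i|/c_i\le\epsilon\}$, the worst-case return is $\hat{\boldsymbol\mu}^T\mathbf w-\epsilon t(\mathbf w)$, where $t(\mathbf w)=\max_ic_i|w_i|$ [4, Lemma 8]. The choice $\mathbf c=\mathbf 1$ gives (1). Taking $\mathbf c$ proportional to the volatilities gives the inverse-volatility design. We study

$$\begin{array}{ll}\underset{\mathbf w}{\text{maximize}}&\hat{\boldsymbol\mu}^T\mathbf w-\epsilon t(\mathbf w)-g(\mathbf w)\\ \text{subject to}&\|\mathbf w\|_1=1,\quad\mathbf B^T\mathbf w\in\mathcal B,\quad\mathbf w\in\mathcal C.\end{array} \tag{2}$$

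Here $g:\mathbb R^N\to\mathbb R$ is continuous, $\mathbf B\in\mathbb R^{N\times K}$ lists $K\ge0$ exposures, and $\mathcal B\subseteq\mathbb R^K$ is closed. The set $\mathcal C$ is closed, and membership in it depends only on the sign pattern of $\mathbf w$. Examples are $\mathbb R^N_+$, $\mathbb R^N$, and a limit on the number of holdings. The feasible set $\mathcal W$ is compact, and we assume it is nonempty.

### B. Full and Fractional Assets

For $\mathbf w\in\mathcal W$, define the sets of *full* and *fractional* assets by

$$\mathcal A=\{i:c_i|w_i|=t(\mathbf w)\},\qquad\mathcal F=\{i:0<c_i|w_i|<t(\mathbf w)\},$$

and let $X(\mathbf w)=|\mathcal F|$. Let $\bar{\mathbf w}$ be the portfolio obtained by deleting the fractional positions and rescaling to unit $\ell_1$-norm. Its nonzero weights have magnitudes proportional to $1/c_i$, and

$$\|\mathbf w-\bar{\mathbf w}\|_1=2\sum_{i\in\mathcal F}|w_i|\le2X(\mathbf w)\,t(\mathbf w). \tag{3}$$

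Write $\mathbf s=\operatorname{sign}(\mathbf w)$ and $\boldsymbol\Pi=\mathbf I-\bar{\mathbf w}\mathbf s^T$, and let $\mathbb R^{\mathcal F}$ be the space of vectors supported on $\mathcal F$. Define

$$\mathcal T(\mathbf w)=\{\mathbf v\in\mathbb R^{\mathcal F}+\operatorname{span}(\bar{\mathbf w}):\mathbf s^T\mathbf v=0,\ \mathbf B^T\mathbf v=\mathbf 0\},\qquad d(\mathbf w)=\dim\mathcal T(\mathbf w).$$

*Lemma 1:* Let $\mathbf w\in\mathcal W$.

(a) The matrix $\boldsymbol\Pi$ maps $\mathcal Z=\{\mathbf z\in\mathbb R^{\mathcal F}:\mathbf B^T\boldsymbol\Pi\mathbf z=\mathbf 0\}$ bijectively onto $\mathcal T(\mathbf w)$. Hence $X(\mathbf w)-K\le d(\mathbf w)\le X(\mathbf w)$.

(b) If $\mathbf v\in\mathcal T(\mathbf w)$, then for small $|\delta|$ the portfolio $\mathbf w+\delta\mathbf v$ is feasible and $t(\mathbf w+\delta\mathbf v)$ is affine in $\delta$.

(c) Every $\mathbf w'\in\mathcal W$ close enough to $\mathbf w$ satisfies $d(\mathbf w')\ge d(\mathbf w)$.

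*Proof:* (a) We have $\mathbf s^T\bar{\mathbf w}=1$, and $\bar{\mathbf w}$ vanishes on $\mathcal F$. So $\mathbf z+a\bar{\mathbf w}$ with $\mathbf z\in\mathbb R^{\mathcal F}$ is orthogonal to $\mathbf s$ exactly when it equals $\boldsymbol\Pi\mathbf z$, and its restriction to $\mathcal F$ recovers $\mathbf z$.

(b) A small step preserves the signs, the $\ell_1$-norm, and the exposures. It multiplies all full weights by one factor that is affine in $\delta$, and the other assets stay below the maximum.

(c) Near $\mathbf w$, we have $\mathcal A'\subseteq\mathcal A$ and $\mathcal F\cup(\mathcal A\setminus\mathcal A')\subseteq\mathcal F'$, and the signs on the support of $\mathbf w$ are unchanged. The restriction of $\bar{\mathbf w}$ to $\mathcal A'$ is a multiple of $\bar{\mathbf w}'$. Therefore $\mathcal T(\mathbf w)\subseteq\mathcal T(\mathbf w')$. ■

### C. On Which Characteristic Are the Assets Sorted?

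The water-filling argument of [4] extends directly, and shows that the assets are sorted on an adjusted characteristic. Below, $\partial$ denotes the Clarke subdifferential.

*Lemma 2:* Let $g$ be locally Lipschitz and let $\mathbf w^\star$ solve (2). In each case below, there are $\mathbf y\in\partial g(\mathbf w^\star)$, $\boldsymbol\nu\in\mathbb R^K$, and $\eta\in\mathbb R$ such that $\mathbf r=\hat{\boldsymbol\mu}-\mathbf y-\mathbf B\boldsymbol\nu$ has the stated properties.

(a) Suppose $\mathcal C=\mathbb R^N_+$ and $\mathcal B$ is a polyhedron. Then $r_i\ge\eta$ on $\mathcal A$, $r_i=\eta$ on $\mathcal F$, $r_i\le\eta$ elsewhere, and

$$\sum_i(r_i-\eta)^+/c_i=\epsilon. \tag{4}$$

(b) Suppose $\mathcal C=\mathbb R^N$ and $\mathcal B=\{\mathbf 0\}$. Then $\eta=(\hat{\boldsymbol\mu}-\mathbf y)^T\mathbf w^\star-\epsilon t(\mathbf w^\star)$. If $\eta>0$, then $s_ir_i\ge\eta$ on $\mathcal A$, $s_ir_i=\eta$ on $\mathcal F$, and $|r_i|\le\eta$ elsewhere.

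*Proof:* The elements of $\epsilon\,\partial t(\mathbf w^\star)$ are the entrywise products $\boldsymbol\beta\odot\mathbf c\odot\mathbf s$, where $\boldsymbol\beta\ge\mathbf 0$ is supported on $\mathcal A$ and sums to $\epsilon$.

In (a), $\mathcal W$ is a polyhedron. The first-order condition gives $\mathbf r-\eta\mathbf 1=\boldsymbol\beta\odot\mathbf c-\boldsymbol\alpha$, where $\boldsymbol\alpha\ge\mathbf 0$ vanishes on the support of $\mathbf w^\star$. This is the claim.

In (b), the nonsmooth multiplier rule [15, Th. 6.1.1] gives $\eta_0\ge0$ and $\eta$, not both zero, with

$$\eta_0(\hat{\boldsymbol\mu}-\mathbf y-\boldsymbol\beta\odot\mathbf c\odot\mathbf s)=\eta\tilde{\mathbf s}+\mathbf B\boldsymbol\nu,\qquad\tilde{\mathbf s}\in\partial\|\cdot\|_1(\mathbf w^\star).$$

Taking the inner product with $\mathbf w^\star$ shows that $\eta_0=0$ would force $\eta=0$. We may thus set $\eta_0=1$, and the claims follow. ■

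If $g$ is convex and positively homogeneous, the threshold $\eta$ in (b) is the optimal value.

*Remark 3:* Lemma 2 does not limit the number of assets tied at the threshold. Take the simplex, $\mathbf c=\mathbf 1$, and a strictly convex differentiable $g$. Any feasible $\mathbf w$ is then the unique solution for $\hat{\boldsymbol\mu}=\nabla g(\mathbf w)+\epsilon\bar{\mathbf w}$. Since the solution is continuous in $\hat{\boldsymbol\mu}$, we have $X=N-1$ on a nonempty open set of inputs. Excluding a null set, as in [4], is therefore not enough.

## III. Bounding the Number of Fractional Assets

### A. Estimation Noise

*Assumption 1:* The vector $\hat{\boldsymbol\mu}$ has a density $f$ with an integrable weak gradient. Its score $\boldsymbol\zeta=-\nabla f(\hat{\boldsymbol\mu})/f(\hat{\boldsymbol\mu})$ satisfies $\mathbf J=\mathbb E[\boldsymbol\zeta\boldsymbol\zeta^T]\preceq\tau^{-2}\mathbf I$ for some $\tau>0$. The other data of (2) are fixed.

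This holds for a Gaussian vector with any mean and covariance $\mathbf S\succeq\tau^2\mathbf I$, where $\mathbf J=\mathbf S^{-1}$. It also holds for independent Laplace or Student $t$ errors.

Data that are independent of $\hat{\boldsymbol\mu}$ are handled by conditioning. For i.i.d. Gaussian returns, the sample mean is independent of the centered sample, so $g$, $\mathbf c$, and $\mathbf B$ may all be computed from the latter.

### B. What Do Fractional Assets Imply for the Optimal Value?

Let $V(\boldsymbol\mu)$ be the optimal value of (2) when $\hat{\boldsymbol\mu}=\boldsymbol\mu$. It is a maximum of affine functions with slopes in $\mathcal W$, so it is convex and Lipschitz even if (2) is nonconvex.

Alexandrov's theorem [16, Sec. 6.4] states that a finite convex function has a second-order Taylor expansion almost everywhere. Call such points of $V$ *regular*, and let $\mathbf M\succeq\mathbf 0$ be the Hessian in the expansion. Every solution of (2) is a subgradient of $V$. At a regular point the solution is thus unique, and $\mathbf w^\star=\nabla V(\boldsymbol\mu)$. From now on we write $X=X(\mathbf w^\star)$ and $d=d(\mathbf w^\star)$.

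The first lemma says that each direction in $\mathcal T(\mathbf w^\star)$ forces $V$ to curve.

*Lemma 4:* Let $g=g_0-h$, where $g_0\in C^2$ and $h$ is convex. At a regular point, put $\mathbf H=\nabla^2g_0(\mathbf w^\star)$. Then

$$\mathbf a^T\mathbf M\mathbf a\ge2\mathbf a^T\mathbf v-\mathbf v^T\mathbf H\mathbf v\qquad\text{for all }\mathbf a\in\mathbb R^N,\ \mathbf v\in\mathcal T(\mathbf w^\star). \tag{5}$$

In particular, $\mathbf H$ is positive definite on $\mathcal T(\mathbf w^\star)$.

*Proof:* Use $\mathbf w^\star\pm\delta\mathbf v$ as a feasible portfolio for the input $\boldsymbol\mu\pm\delta\mathbf a$. By Lemma 1(b),

$$V(\boldsymbol\mu+\delta\mathbf a)+V(\boldsymbol\mu-\delta\mathbf a)-2V(\boldsymbol\mu)\ge2\delta^2\mathbf a^T\mathbf v-\big[g(\mathbf w^\star+\delta\mathbf v)+g(\mathbf w^\star-\delta\mathbf v)-2g(\mathbf w^\star)\big].$$

Since $h$ is convex, the bracket is at most $\delta^2\mathbf v^T\mathbf H\mathbf v+o(\delta^2)$. Dividing by $\delta^2$ and letting $\delta\to0$ gives (5). For the last claim, take $\mathbf a=\theta\mathbf v$ with small $\theta>0$. ■

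The second lemma limits the average curvature.

*Lemma 5:* Let $q$ be any smooth convex function on $\mathbb R^N$, and put $\mathbf y=\nabla q(\mathbf w^\star)$ and $\mathbf Q=\nabla^2q(\mathbf w^\star)$. Under Assumption 1,

$$\mathbb E\operatorname{tr}(\mathbf Q\mathbf M)\le\mathbb E[\boldsymbol\zeta^T\mathbf y]. \tag{6}$$

If $\hat{\boldsymbol\mu}$ is Gaussian, then also

$$\mathbb E\left[\det(\mathbf I+\mathbf Q\mathbf M)\exp\left(-\boldsymbol\zeta^T\mathbf y-\tfrac12\mathbf y^T\mathbf J\mathbf y\right)\right]\le1. \tag{7}$$

*Proof:* See Appendix A. ■

### C. How Many Assets Are Fractional?

**Theorem 6:** Let $g=q-h$, where $q$ and $h$ are finite convex functions on $\mathbb R^N$. Under Assumption 1, problem (2) almost surely has a unique solution, and

$$\mathbb E X-K\le\mathbb E\,d\le\mathbb E\max_{\mathbf y\in\partial q(\mathbf w^\star)}\boldsymbol\zeta^T\mathbf y. \tag{8}$$

*Proof:* Uniqueness was shown above, and the first inequality is Lemma 1(a).

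Suppose first that $q$ is smooth, and let $\mathbf H=\nabla^2q(\mathbf w^\star)\succeq\mathbf 0$. By Lemma 4, the subspace $\mathbf H^{1/2}\mathcal T(\mathbf w^\star)$ has dimension $d$. For $\mathbf x=\mathbf H^{1/2}\mathbf v$ in this subspace, (5) with $\mathbf a=\mathbf H\mathbf v$ gives

$$\mathbf x^T\mathbf H^{1/2}\mathbf M\mathbf H^{1/2}\mathbf x\ge\|\mathbf x\|_2^2.$$

So the positive semidefinite matrix $\mathbf H^{1/2}\mathbf M\mathbf H^{1/2}$ has at least $d$ eigenvalues that are at least one. Consequently,

$$\operatorname{tr}(\mathbf H\mathbf M)\ge d,\qquad\det(\mathbf I+\theta\mathbf H\mathbf M)\ge(1+\theta)^d\quad\text{for }\theta>0. \tag{9}$$

Now (8) follows from (6).

For general $q$, take mollifications $q_n$. They are smooth and convex, converge to $q$ locally uniformly, and have uniformly bounded gradients on $\mathcal W$. Let $\mathbf w_n$ solve (2) with risk term $q_n-h$. Compactness and uniqueness give $\mathbf w_n\to\mathbf w^\star$ almost surely, so $d\le\liminf d(\mathbf w_n)$ by Lemma 1(c). Passing to the limit in the subgradient inequality shows that every limit point of $\nabla q_n(\mathbf w_n)$ lies in $\partial q(\mathbf w^\star)$. Hence

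$$\mathbb E\,d\le\liminf_n\mathbb E\,d(\mathbf w_n)\le\limsup_n\mathbb E[\boldsymbol\zeta^T\nabla q_n(\mathbf w_n)]\le\mathbb E\max_{\mathbf y\in\partial q(\mathbf w^\star)}\boldsymbol\zeta^T\mathbf y.$$

The first and last steps use Fatou's lemma. In the last, the integrands are dominated by a constant multiple of $\|\boldsymbol\zeta\|_2$. ■

Let $\boldsymbol\Sigma\succeq\mathbf 0$ be a covariance matrix with $\Sigma_{ii}\le\sigma^2$, and write $\|\mathbf v\|_{\boldsymbol\Sigma}=(\mathbf v^T\boldsymbol\Sigma\mathbf v)^{1/2}$. We call a function $q$ *$\kappa$-Lipschitz* if

$$|q(\mathbf w)-q(\mathbf w')|\le\kappa\|\mathbf w-\mathbf w'\|_{\boldsymbol\Sigma}\qquad\text{for all }\mathbf w,\mathbf w'\in\mathbb R^N.$$

*Corollary 7:* If $q$ in Theorem 6 is $\kappa$-Lipschitz, then for every $\epsilon>0$,

$$\mathbb EX\le K+\kappa\sqrt{\operatorname{tr}(\boldsymbol\Sigma\mathbf J)}\le K+\frac{\kappa\sigma}{\tau}\sqrt N. \tag{10}$$

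*Proof:* Every subgradient $\mathbf y$ satisfies $\boldsymbol\zeta^T\mathbf y\le\kappa\|\boldsymbol\zeta\|_{\boldsymbol\Sigma}$, and $\mathbb E\|\boldsymbol\zeta\|_{\boldsymbol\Sigma}^2=\operatorname{tr}(\boldsymbol\Sigma\mathbf J)$. ■

For centered returns with any distribution of covariance $\boldsymbol\Sigma$, the volatility, semideviation, and mean absolute deviation are convex and $1$-Lipschitz. The Conditional Value-at-Risk (CVaR) [17] at level $\alpha$ is a maximum of expected losses under densities bounded by $1/(1-\alpha)$. These densities have variance at most $\alpha/(1-\alpha)$, so the CVaR of the centered loss has $\kappa=\sqrt{\alpha/(1-\alpha)}$.

## IV. From Convex Risk to Smooth and General Risk

### A. Smooth Risk Terms

*Assumption 2:* The function $g$ is $C^2$, and $|\partial_i\partial_jg|\le L$ on $\mathcal W$ for all $i,j$.

This bounds the entries of the Hessian and allows eigenvalues of order $N$. The variance penalty $\frac\gamma2\mathbf w^T\boldsymbol\Sigma\mathbf w$ has $L=\gamma\sigma^2$ for any correlations. By Hölder's inequality, third and fourth central moments of the portfolio return also have $L$ independent of $N$ if the assets have bounded fourth moments.

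Put $L_K=4L$ if $g$ is convex, and $L_K=4(1+\sqrt K)L$ otherwise.

**Theorem 8:** Under Assumptions 1 and 2,

$$\mathbb EX\le K+\sqrt{K\lambda}+\lambda,\qquad\text{where }\lambda=\frac{L_K}{\tau}\sqrt{N\,\mathbb E\|\mathbf w^\star\|_2^2}. \tag{11}$$

In particular, if $K=0$, then $\mathbf w^\star=\bar{\mathbf w}^\star$ with probability at least $1-\lambda$.

*Proof:* Consider a regular point with $d\ge1$. Let $\mathbf H=\nabla^2g(\mathbf w^\star)$, let the columns of $\mathbf Z\in\mathbb R^{N\times d}$ be an orthonormal basis of $\mathcal Z$, and put $\mathbf G=\mathbf Z^T\boldsymbol\Pi^T\mathbf H\boldsymbol\Pi\mathbf Z$. By Lemma 4, $\mathbf G\succ\mathbf 0$. We claim that

$$\mathbf Z^T\mathbf M\mathbf Z\succeq\mathbf G^{-1},\qquad\operatorname{tr}\mathbf G\le L_KX. \tag{12}$$

Since $\mathbf Z^T\bar{\mathbf w}^\star=\mathbf 0$, we have $\mathbf Z^T\boldsymbol\Pi\mathbf Z=\mathbf I$. The first claim is then (5) with $\mathbf a=\mathbf Z\mathbf x$ and $\mathbf v=\boldsymbol\Pi\mathbf Z\mathbf G^{-1}\mathbf x$.

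For the second, let $\boldsymbol\Gamma$ be the principal submatrix of $\boldsymbol\Pi^T\mathbf H\boldsymbol\Pi$ on $\mathcal F$. Each column of $\boldsymbol\Pi$ has $\ell_1$-norm at most $2$, so $|\Gamma_{ij}|\le4L$. Let $\mathbf P$ be the orthogonal projector onto the orthogonal complement of $\mathcal Z$ in $\mathbb R^{\mathcal F}$. Its rank is at most $K$, so

$$\operatorname{tr}\mathbf G=\operatorname{tr}\boldsymbol\Gamma-\operatorname{tr}(\boldsymbol\Gamma\mathbf P)\le4LX+\|\boldsymbol\Gamma\|_F\sqrt K\le4(1+\sqrt K)LX.$$

If $g$ is convex, then $\operatorname{tr}(\boldsymbol\Gamma\mathbf P)\ge0$ and the term with $\sqrt K$ can be dropped. This proves (12).

It follows that $\operatorname{tr}\mathbf M\ge\operatorname{tr}\mathbf G^{-1}\ge d^2/\operatorname{tr}\mathbf G$. Thus $d^2\le L_KX\operatorname{tr}\mathbf M$, which also holds when $d=0$. Next, (6) with $q=\frac12\|\cdot\|_2^2$ gives

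$$\mathbb E\operatorname{tr}\mathbf M\le\mathbb E[\boldsymbol\zeta^T\mathbf w^\star]\le\tau^{-1}\sqrt{N\,\mathbb E\|\mathbf w^\star\|_2^2}.$$

By the Cauchy–Schwarz inequality, $(\mathbb Ed)^2\le\lambda\,\mathbb EX\le\lambda(\mathbb Ed+K)$. Hence $\mathbb Ed\le\lambda+\sqrt{K\lambda}$, which gives (11). The last claim is Markov's inequality. ■

The quantity $N\|\mathbf w\|_2^2$ equals $1$ for the $1/N$ portfolio and $5$ for the long-only quintile portfolio. It can be bounded from the data of the problem when $\epsilon$ is proportional to $N$. This is the scale at which (4) selects a fixed share of the assets.

*Lemma 9:* Let $\epsilon=\bar\epsilon N$, and suppose that some $\mathbf w^\circ\in\mathcal W$ has $t(\mathbf w^\circ)\le b/N$. Put $\Delta=g(\mathbf w^\circ)-\min_{\mathcal W}g$ and $\rho=\|\hat{\boldsymbol\mu}\|_2/\sqrt N$. Then

$$N\|\mathbf w^\star\|_2^2\le N\,t(\mathbf w^\star)\le3b+\frac{2\rho^2}{\bar\epsilon^2}+\frac{2\Delta}{\bar\epsilon}.$$

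*Proof:* On $\mathcal W$ we have $\|\mathbf w\|_2^2\le\|\mathbf w\|_\infty\le t(\mathbf w)$. Let $x=Nt(\mathbf w^\star)$. Comparing $\mathbf w^\star$ with $\mathbf w^\circ$ gives

$$\bar\epsilon x\le\bar\epsilon b+\rho(\sqrt x+\sqrt b)+\Delta\le\bar\epsilon b+\frac{\bar\epsilon(x+b)}2+\frac{\rho^2}{\bar\epsilon}+\Delta.$$

Solving for $x$ proves the claim. ■

Combining Theorem 8, Lemma 9, and (3) gives the following.

*Corollary 10:* Let Assumptions 1 and 2 hold. Suppose that $K$, $L$, $1/\tau$, $1/\bar\epsilon$, $b$, $\Delta$, and $\mathbb E\rho^2$ stay bounded as $N\to\infty$. Then $\mathbb EX=O(1)$, and $\|\mathbf w^\star-\bar{\mathbf w}^\star\|_1=O(1/N)$ in probability.

### B. Arbitrary Lipschitz Risk Terms

The next bound needs neither convexity nor smoothness. It is uniform in $g$, so the risk term may be chosen after $\hat{\boldsymbol\mu}$ is observed.

**Theorem 11:** Let $\hat{\boldsymbol\mu}$ be Gaussian with covariance at least $\tau^2\mathbf I$, and fix $\mathbf B$, $\boldsymbol\Sigma$, $\kappa$, and $u>0$. With probability at least $1-e^{-u}$, the bound

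$$X(\mathbf w)\le14\left(\frac{\kappa\sigma N}{\tau}\right)^{2/3}+2(K+1)\log(eN)+2u \tag{13}$$

holds for every local solution $\mathbf w$ of (2), simultaneously for all $\kappa$-Lipschitz $g$ and all $\epsilon$, $\mathbf c$, $\mathcal B$, and $\mathcal C$.

*Proof:* Let $k$ be the right side of (13) rounded up. We may assume $k\le N$. Put $\kappa_0=\kappa\sigma/\tau$ and $\ell=k-K-1\ge k/2$.

For each set $I$ of $k$ assets and each sign vector on $I$, fix a matrix $\mathbf Z\in\mathbb R^{N\times\ell}$ with orthonormal columns that are supported on $I$ and orthogonal to the sign vector and to the columns of $\mathbf B$. There are at most $(2eN/k)^k$ such pairs.

Suppose a local solution has at least $k$ fractional assets, and take the matrix $\mathbf Z$ that belongs to $k$ of them and their signs. Small steps along any $\mathbf v$ in its range are feasible and leave $t$ unchanged. Local optimality gives $\hat{\boldsymbol\mu}^T\mathbf v\le\kappa\|\mathbf v\|_{\boldsymbol\Sigma}$. Thus $\mathbf Z^T\hat{\boldsymbol\mu}$ lies in the image of the unit ball under $\kappa(\mathbf Z^T\boldsymbol\Sigma\mathbf Z)^{1/2}$.

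We bound the probability of this event for a fixed $\mathbf Z$. The unit ball has volume at most $(2\pi e/\ell)^{\ell/2}$. Since $\operatorname{tr}(\mathbf Z^T\boldsymbol\Sigma\mathbf Z)\le k\sigma^2$, we have $\det(\mathbf Z^T\boldsymbol\Sigma\mathbf Z)\le(k\sigma^2/\ell)^\ell$. The density of $\mathbf Z^T\hat{\boldsymbol\mu}$ is at most $(2\pi\tau^2)^{-\ell/2}$. The probability is therefore at most

$$(e\kappa_0^2k/\ell^2)^{\ell/2}\le(4e\kappa_0^2/k)^{\ell/2}.$$

Because $14^{3/2}>4e^{5/2}$, the union over all pairs has probability at most

$$\left(\frac{2eN}k\right)^{K+1}\left(\frac{4e^{3/2}\kappa_0N}{k^{3/2}}\right)^\ell\le(eN)^{K+1}e^{-k/2}\le e^{-u}.$$

Outside this union, $X(\mathbf w)\le k-1$. ■

## V. Variations of the Bounds

### A. Neutrality Constraints

Market neutrality is the case $K=1$ and $\mathcal B=\{\mathbf 0\}$ of (2), so all the bounds above apply to it. Without a risk term, Theorem 6 reduces to rank counts of the kind in [7], [8]. We record them to show how the equal weights of [4] are recovered.

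*Corollary 12:* Let $g=0$. For almost every $\hat{\boldsymbol\mu}$, we have $X\le K$. If in addition $\mathbf c=\mathbf 1$, $\mathcal B=\{\mathbf 0\}$, and $\mathbf B$ is totally unimodular, then $X=0$.

*Proof:* Theorem 6 with $q=0$ and a Gaussian density gives $d=0$ almost everywhere, so $X\le K$.

In the second case, the rows of $\mathbf B$ indexed by $\mathcal F$ are linearly independent. Otherwise a nonzero $\mathbf z\in\mathbb R^{\mathcal F}$ with $\mathbf B^T\mathbf z=\mathbf 0$ would give the nonzero vector $\mathbf z-(\mathbf s^T\mathbf z)\mathbf w^\star\in\mathcal T(\mathbf w^\star)$. The vector $\mathbf x=\mathbf w^\star/t(\mathbf w^\star)$ satisfies $\mathbf B^T\mathbf x=\mathbf 0$ and is integral outside $\mathcal F$. By Cramer's rule it is integral on $\mathcal F$ too, so $\mathcal F$ is empty. ■

For the long-only problem with $K=0$, Corollary 12 and (4) give the portfolios of [4, Lemmas 2 and 9]. Dollar neutrality and sector neutrality are totally unimodular constraints. Under market neutrality, at most one asset is fractional for almost every input.

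### B. High-Probability Bounds

*Proposition 13:* Let $\hat{\boldsymbol\mu}$ be Gaussian and let $u>0$. Each of the following holds with probability at least $1-2e^{-u}$.

(a) In the setting of Theorem 8, $X\le2K+3\Lambda+3u$, where $\Lambda=L_K\sqrt N\|\mathbf w^\star\|_2/\tau$.

(b) In the setting of Corollary 7, $X\le K+\frac32\big[\chi(1+2\sqrt{2u})+u\big]$, where $\chi=\kappa\sqrt{\operatorname{tr}(\boldsymbol\Sigma\mathbf J)}$.

*Proof:* See Appendix B. ■

## VI. Sharpness of the Bounds

All three orders occur in the simplest market. Let $\mathcal W$ be the simplex, so that $K=0$, and let $\mathbf c=\mathbf 1$, $\boldsymbol\Sigma=\mathbf I$, and $\hat{\boldsymbol\mu}\sim\mathcal N(\mathbf 0,\mathbf I)$. Fix $p\in(0,1)$. Let $\varphi$ be the standard normal density and $z_p$ the point with upper tail probability $p$, and set

$$\epsilon=N\,\mathbb E(\hat\mu_1-z_p)^+=N\big(\varphi(z_p)-pz_p\big).$$

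Without a risk term, this radius asymptotically selects a share $p$ of the assets.

**Theorem 14:** In this market, fix $\gamma,\kappa>0$ and let $N\to\infty$.

(a) If $g=\frac\gamma2\|\cdot\|_2^2$, then $X$ converges in distribution to a Poisson variable with mean $\gamma\varphi(z_p)/p$.

(b) If $g=\kappa\|\cdot\|_2$, then $X/\sqrt N\to\kappa\varphi(z_p)/\sqrt p$ in probability.

(c) There are $c_0>0$ and deterministic $\kappa$-Lipschitz risk terms $g_N$ for which $\mathbb P(X\ge\lfloor c_0N^{2/3}\rfloor)\to1$.

In (a) and (b), the ratio of $\mathbb EX$ to the right side of (8), with $q=g$, tends to one.

*Proof:* See Appendix C. ■

For the quintile, $p=1/5$. The robust mean-variance portfolio then has about $1.40\gamma$ fractional assets on average, and it is exactly equally weighted with limiting probability about $e^{-1.40\gamma}$. A volatility penalty gives about $0.63\kappa\sqrt N$ fractional assets, against the bound $\kappa\sqrt N$ in (10). For Gaussian returns, the CVaR of the centered loss is a multiple of the volatility, so (b) covers it as well.

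## VII. Conclusion

This paper has extended the equal-weight theorem of Zhou and Palomar to problems with risk penalties and exposure constraints. Under the stated assumptions, the number of fractional assets is of order at most $1$, $N^{1/2}$, or $N^{2/3}$ for smooth, convex Lipschitz, or general Lipschitz risk terms, and none of these orders can be lowered. The risk term may change which assets are selected, but almost all selected assets keep the common weight. The bounds weaken as the estimation noise vanishes, which Remark 3 shows to be unavoidable.

## Appendix

### A. Proof of Lemma 5

Let $V_\delta$ be the convolution of $V$ with a smooth, even, compactly supported probability density rescaled to radius $\delta$. Then $V_\delta$ is smooth and convex. Its gradient is bounded uniformly in $\delta$, and its Hessian is bounded for each $\delta$.

At a regular point, $\nabla V_\delta\to\mathbf w^\star$ and $\nabla^2V_\delta\to\mathbf M$. Indeed, the Taylor remainder is $o(\delta^2)$ on the support of the kernel, whose derivatives of order $j$ have $L^1$-norm $O(\delta^{-j})$.

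The field $\mathbf y_\delta=\nabla q\circ\nabla V_\delta$ is bounded and has a bounded derivative. Integration by parts gives

$$\int f\operatorname{tr}\big(\nabla^2q(\nabla V_\delta)\,\nabla^2V_\delta\big)=-\int\nabla f^T\mathbf y_\delta.$$

The left integrand is nonnegative. Let $\delta\to0$, using Fatou's lemma on the left and dominated convergence on the right. Since $\nabla f=\mathbf 0$ almost everywhere on $\{f=0\}$, this proves (6).

For (7), we use a change of variables of the kind familiar from optimal transport [18]. Put $T(\boldsymbol\mu)=\boldsymbol\mu+\mathbf y_\delta(\boldsymbol\mu)$. Averaging Hessians along segments gives

$$T(\boldsymbol\mu)-T(\boldsymbol\mu')=(\mathbf I+\bar{\mathbf Q}\bar{\mathbf M})(\boldsymbol\mu-\boldsymbol\mu')$$

with $\bar{\mathbf Q},\bar{\mathbf M}\succeq\mathbf 0$. A product of two such matrices has nonnegative eigenvalues. So $T$ is injective with $\det\nabla T\ge1$, and hence $\int f(T)\det\nabla T\le1$. Fatou's lemma gives

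$$\int f(\boldsymbol\mu+\mathbf y)\det(\mathbf I+\mathbf Q\mathbf M)\,d\boldsymbol\mu\le1.$$

For a Gaussian density, $f(\hat{\boldsymbol\mu}+\mathbf y)/f(\hat{\boldsymbol\mu})=\exp(-\boldsymbol\zeta^T\mathbf y-\frac12\mathbf y^T\mathbf J\mathbf y)$, which proves (7).

### B. Proof of Proposition 13

We use Gaussian concentration [19, Th. 5.6]: an $a$-Lipschitz function of a standard normal vector, in the Euclidean norm, exceeds its mean by more than $a\sqrt{2u}$ with probability at most $e^{-u}$.

(a) Suppose $d\ge1$. Eigenvalue interlacing, (12), and convexity of $x\mapsto\log(1+L_K/x)$ give

$$\det(\mathbf I+L_K\mathbf M)\ge\det(\mathbf I+L_K\mathbf G^{-1})\ge(1+d/X)^d\ge2^{d^2/X}\ge2^{X-2K}.$$

The last step uses $d^2/X\ge2d-X$. The resulting bound also holds when $d=0$, since then $X\le K$.

Apply Markov's inequality to (7) with $q=\frac{L_K}2\|\cdot\|_2^2$. With probability at least $1-e^{-u}$,

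$$(X-2K)\log2\le L_K\boldsymbol\zeta^T\mathbf w^\star+\frac{\Lambda^2}{2N}+u.$$

Also with probability at least $1-e^{-u}$, we have $\tau\|\boldsymbol\zeta\|_2\le\sqrt N+\sqrt{2u}$, and then

$$L_K\boldsymbol\zeta^T\mathbf w^\star\le\Lambda+\Lambda\sqrt{2u/N}\le\Lambda+\frac{\Lambda^2}{2N}+u.$$

On both events, $X\le2K+\frac32(\Lambda+\Lambda^2/N+2u)$. This proves the claim when $\Lambda\le N$. Otherwise it follows from $X\le N$.

(b) Let $q_n$ and $\mathbf w_n$ be as in the proof of Theorem 6. Each $q_n$ is $\kappa$-Lipschitz, so its gradients have the form $\mathbf y=\kappa\boldsymbol\Sigma^{1/2}\mathbf x$ with $\|\mathbf x\|_2\le1$. Hence $\mathbf y^T\mathbf J\mathbf y\le\chi^2$. Apply (7) with the function $\theta q_n$ to the problem with risk term $q_n-h$. By (9) and Fatou's lemma,

$$\mathbb E\big[(1+\theta)^d\exp(-\theta\kappa\|\boldsymbol\zeta\|_{\boldsymbol\Sigma}-\theta^2\chi^2/2)\big]\le1.$$

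The variable $\kappa\|\boldsymbol\zeta\|_{\boldsymbol\Sigma}$ has mean at most $\chi$ and is a $\chi$-Lipschitz function of a standard normal vector. Thus, with probability at least $1-2e^{-u}$,

$$d\log(1+\theta)\le\theta\chi(1+\sqrt{2u})+\theta^2\chi^2/2+u.$$

Take $\theta=\min\{1,\sqrt{2u}/\chi\}$, and use $\log(1+\theta)\ge2\theta/3$ and $u/\theta\le u+\chi\sqrt{u/2}$. Since $X\le K+d$, the claim follows.

### C. Proof of Theorem 14

Write $t=t(\mathbf w^\star)$, $m=|\mathcal A|$, and $\Psi(x)=\sum_i(\hat\mu_i-x)^+$. Limits of random variables are in probability.

*Parts (a) and (b).* We have $\nabla g(\mathbf w^\star)=\omega\mathbf w^\star$, with $\omega=\gamma$ in (a) and $\omega=\kappa/\|\mathbf w^\star\|_2$ in (b). Lemma 2(a), with $\theta=\eta+\omega t$, gives

$$\mathcal A=\{i:\hat\mu_i\ge\theta\},\qquad\mathcal F=\{i:\theta-\omega t<\hat\mu_i<\theta\},\qquad\Psi(\theta)=\epsilon.$$

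The last equation determines $\theta$. The law of large numbers and monotonicity give $\theta\to z_p$ and $m/N\to p$. Moreover,

$$\frac1{m+X}\le t\le\frac1m,\qquad\frac1{\sqrt{m+X}}\le\frac t{\|\mathbf w^\star\|_2}\le\frac1{\sqrt m}.$$

So $\omega t\to0$, and the Glivenko–Cantelli theorem gives $X/N\to0$. It follows that $\omega t/\delta_N\to1$, where $\delta_N=\gamma/(pN)$ in (a) and $\delta_N=\kappa/\sqrt{pN}$ in (b).

For a fixed nonempty set $I$, put $\theta_I=(\sum_{i\in I}\hat\mu_i-\epsilon)/|I|$. The event $\mathcal A=I$ says exactly that $\hat\mu_i\ge\theta_I$ on $I$ and $\hat\mu_i<\theta_I$ elsewhere. Given $\mathcal A$ and the coordinates in it, the other $N-m$ coordinates are therefore independent standard normals conditioned to lie below $\theta$.

For fixed $a>0$, the number of them in $(\theta-a\delta_N,\theta)$ is conditionally binomial. Its success probability tends to zero, and its mean divided by $aN\delta_N\varphi(z_p)$ tends to one. For any $\xi\in(0,1)$, $X$ lies between the counts for $a=1-\xi$ and $a=1+\xi$ with probability tending to one. Letting $\xi\to0$, we obtain (a) from the Poisson limit theorem and (b) from Chebyshev's inequality.

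*Tightness of (8).* Here $\boldsymbol\zeta=\hat{\boldsymbol\mu}$, so the right side of (8) is $\mathbb E[\omega\hat{\boldsymbol\mu}^T\mathbf w^\star]$. Since $Xt\to0$,

$$\hat{\boldsymbol\mu}^T\mathbf w^\star=t(\epsilon+m\theta)+\sum_{i\in\mathcal F}\hat\mu_iw_i^\star\to\varphi(z_p)/p.$$

In (b) we also have $\omega/\sqrt N\to\kappa\sqrt p$.

In (a), $|\hat{\boldsymbol\mu}^T\mathbf w^\star|\le\rho\sqrt{Nt}$, which is bounded in $L^2$ by Lemma 9 with $\mathbf w^\circ=\mathbf 1/N$. In (b), $|\omega\hat{\boldsymbol\mu}^T\mathbf w^\star|/\sqrt N\le\kappa\rho$, which is also bounded in $L^2$. The right side of (8) is thus asymptotic to $\gamma\varphi(z_p)/p$ in (a) and to $\kappa\varphi(z_p)\sqrt{N/p}$ in (b). Fatou's lemma gives the matching lower bounds on $\mathbb EX$.

*Part (c).* Let $\varphi_0$ be the minimum of $\varphi$ on $[z_p-2,z_p+1]$, and put $c_0=(\kappa\varphi_0/4)^{2/3}$ and $k=\lfloor c_0N^{2/3}\rfloor$. For large $N$, define

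$$g_N(\mathbf w)=-\frac\kappa{\sqrt k}\max_{|I|=k}\sum_{i\in I}\psi(w_i),\qquad\psi(x)=\big(\min\{x,1/N-x\}\big)^+.$$

This function is $\kappa$-Lipschitz by the Cauchy–Schwarz inequality. With probability tending to one, the following three statements hold.

1. $\Psi(z_p+1)<\epsilon$.
2. $\Psi(z_p-1)-k\max_i(\hat\mu_i-z_p+1)^+>\epsilon$.
3. Every open interval of length $\kappa/\sqrt k$ in $[z_p-2,z_p+1]$ contains at least $k$ of the $\hat\mu_i$.

The first two follow from the law of large numbers and $\max_i\hat\mu_i=O(\sqrt{\log N})$ in probability. For the third, each such interval contains an open cell of a fixed grid of mesh $\kappa/(2\sqrt k)$. Each of the $O(N^{1/3})$ relevant cells has expected count at least $N\kappa\varphi_0/(2\sqrt k)\ge2k$, so a Chernoff bound and a union bound apply.

Assume the three statements, and suppose that $X<k$. Since $t\ge1/N$, we have $\psi(w_i^\star)=0$ outside $\mathcal F$. Put $\eta=(\sum_{j\in\mathcal A}\hat\mu_j-\epsilon)/m$, and let $\mathbf e_i$ be the $i$th coordinate vector.

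If $w_i^\star=0$, a small step $\delta(\mathbf e_i-\bar{\mathbf w}^\star)$ with $\delta>0$ changes the objective by at least $\delta(\hat\mu_i-\eta+\kappa/\sqrt k)$, because $|\mathcal F\cup\{i\}|\le k$. Hence $\hat\mu_i\le\eta-\kappa/\sqrt k$.

If $i\in\mathcal A$, a small step $-\delta(\mathbf e_i-\bar{\mathbf w}^\star)$ raises $t$ by at most $\delta/m$ and does not raise $g_N$. It changes the objective by at least $\delta(\eta-\hat\mu_i)$, so $\hat\mu_i\ge\eta$.

Consequently, every asset with $\hat\mu_i\in(\eta-\kappa/\sqrt k,\eta)$ is fractional.

It remains to locate $\eta$. We have $\Psi(\eta)\ge\sum_{j\in\mathcal A}(\hat\mu_j-\eta)=\epsilon$, so $\eta<z_p+1$ by statement 1. If $\eta<z_p-1$, then every nonfractional asset with $\hat\mu_i>z_p-1$ is full. This would give

$$\epsilon=\sum_{j\in\mathcal A}(\hat\mu_j-\eta)\ge\Psi(z_p-1)-k\max_i(\hat\mu_i-z_p+1)^+,$$

contrary to statement 2. Thus $|\eta-z_p|\le1$. For large $N$, statement 3 now gives $X\ge k$, a contradiction.
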